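# A SHORT PROOF OF CONSISTENCY FOR PRODUCT PARTITION MODELS WITH AT MOST ONE CHANGE POINT

Claude

*Autonomous unpublished manuscript*

Barry and Hartigan showed that the posterior distribution of a product partition model recognizes a sequence with no change point, and locates to within $O_p(1)$ a single change point whose distance from both ends grows faster than $\log n$. Their hypotheses are a stationary prior with tail power below $-2$ and a bound on fractional moments of Bayes factors. We prove both theorems, under the same hypotheses, from one elementary lemma. All blocks are compared with a single cohesion, and every partition is then cut at the true change point. The sum over partitions factors, and the division into five configurations of change points in the original proof is not needed. The argument also gives explicit bounds on the posterior probability of error.

*Key words and phrases.* Change points, product partition models, posterior consistency, fractional moments.

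## 1. Introduction.

Let observations $\mathbf X=(X_1,\dots,X_n)$ be divided into consecutive *blocks* by a partition $\rho$ with endpoints

$$0=i_0<i_1<\cdots<i_b=n.$$

The *change points* of $\rho$ are $i_1,\dots,i_{b-1}$, and its block lengths are $l_j=i_j-i_{j-1}$. In a product partition model [Hartigan (1990)], the prior probability $p(\rho)$ is proportional to a product of *cohesions*, one for each block, and the density $f(\mathbf X|\rho)$ is also a product over blocks. The posterior probability $p(\rho|\mathbf X)$ is proportional to $p(\rho)f(\mathbf X|\rho)$.

Barry and Hartigan (1992) proved two consistency theorems for such models, one for no true change point and one for a single true change point $m$. Each assumes a stationary prior with polynomial tails, and a moment bound for the Bayes factor of each partition against the true one. The problem is to add these $2^{n-1}$ bounds. It is awkward because end blocks, interior blocks and the block containing $m$ all carry different weights. The original proof of the second theorem uses convolution inequalities to reduce the partitions to five configurations, and then estimates each configuration separately.

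We remove the differences between blocks before adding. The interior weight is enlarged until it has the same tail as the end weight. All blocks then have one cohesion, of order $l^{-s}$ for some $s>1$, and the enlargement leaves a spare factor that is small when the change points are spread out. Under this cohesion, cutting a block into pieces of lengths $u$ and $v$ costs a factor of order $H^s$, where $H=uv/(u+v)$. The hypothesis of the second theorem supplies a factor exponentially small in the same $H$. So every partition may be cut at $m$, and the two sides summed independently.

Section 2 constructs the cohesion, and Sections 3 and 4 prove the two theorems. No outside result is used. Section 5 illustrates the hypotheses with normal observations, and Section 6 describes what is owed to earlier work.

## 2. Stationary priors and a dominating cohesion.

Let $g$ be a probability density on the positive integers with *tail power* $k<-2$, meaning that $g(j)j^{-k}$ has a finite positive limit. Put $G(j)=\sum_{i\ge j}g(i)$ and $G_0=\sum_j jg(j)$. Write $\rho_0$ for the partition with one block, and $\rho_m$ for the partition whose only change point is $m$, $1\le m<n$. The *stationary prior with jump density* $g$ is

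$$p(\rho_0)=\frac1{G_0}\sum_{j\ge n}G(j),\qquad p(\rho)=\frac{G(l_1)\,g(l_2)\cdots g(l_{b-1})\,G(l_b)}{G_0}\quad(b\ge2).$$

Both theorems involve constants $\alpha$ and $\delta>0$ such that

$$\frac23\le\alpha<1,\qquad \delta\sum_{j\ge1}\left(\frac{g(j)}{\sqrt j}\right)^{\alpha}<1. \tag{1}$$

Set $s=-(k+\frac12)\alpha$, so that $s>1$. The letter $C$ stands for positive constants, not always the same, that do not depend on $n$, $m$, the partition, a block length, or the number $A$ of Section 4. We write $x\asymp y$ when $x\le Cy$ and $y\le Cx$, and $PY$ for the expectation of $Y$ under $P$.

Define the *weight* of a partition by

$$w(\rho)=\delta^{b}\left[\frac{p(\rho)}{\sqrt{l_1\cdots l_b}}\right]^{\alpha}.$$

Since $G(j)\asymp j^{k+1}$ and $p(\rho_0)\asymp n^{k+2}$,

$$w(\rho_0)\asymp n^{\alpha-s},\qquad w(\rho_m)\asymp m^{-s}(n-m)^{-s}. \tag{2}$$

For $\rho\ne\rho_0$, let $D=i_{b-1}-i_1$ be the distance between the first and last change points. It is the total length of the interior blocks.

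**LEMMA.** *Suppose that $g$ has tail power $k<-2$ and that* (1) *holds. There is a cohesion $c(j)\asymp j^{-s}$ such that, with $c(\rho)=c(l_1)\cdots c(l_b)$:*

(a) *the sum $\lambda(n)$ of $c(\rho)$ over all partitions of $n$ points is at most $Cn^{-s}$;*

(b) *$w(\rho)\le C(1+D)^{-\alpha}c(\rho)$ for every $\rho\ne\rho_0$.*

PROOF. An interior block of length $j$ contributes to $w(\rho)$ the factor $a(j)=\delta(g(j)/\sqrt j)^\alpha\le Cj^{-s-\alpha}$. Take

$$c(j)=a(j)+\eta j^{-s},$$

with $\eta>0$ so small that $q=\sum_jc(j)<1$. This is possible by (1), because $s>1$. Clearly $c(j)\asymp j^{-s}$.

For (a), fix the number of blocks $b$, and fix one of the $b$ possible positions of a longest block. That block has length at least $n/b$, so its cohesion is at most $C(b/n)^s$. The other $b-1$ lengths determine the partition, and the product of their cohesions sums to at most $q^{b-1}$. Hence

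$$\lambda(n)\le Cn^{-s}\sum_{b\ge1}b^{1+s}q^{b-1}\le Cn^{-s}.$$

For (b), $w(\rho)$ is $G_0^{-\alpha}$ times the product of the interior factors and two end factors. An end block of length $j$ contributes $\delta(G(j)/\sqrt j)^\alpha\le Cc(j)$. Since $a(j)\le Cj^{-s-\alpha}$, there is a $\gamma\in(0,1]$ with $c(j)\ge(1+\gamma j^\alpha)a(j)$ for all $j$. Therefore

$$w(\rho)\le\frac{Cc(\rho)}{\prod_{j=2}^{b-1}(1+\gamma l_j^\alpha)}\le\frac{Cc(\rho)}{1+\gamma\sum_{j=2}^{b-1}l_j^\alpha}\le\frac{Cc(\rho)}{\gamma(1+D)^\alpha},$$

the last step because $x^\alpha$ is subadditive. $\square$

The data enter both proofs through one inequality. A probability is at most its $\alpha$th power, and $p(\tau|\mathbf X)\le1$, so for $\tau=\rho_0$ or $\tau=\rho_m$,

$$p(\rho|\mathbf X)\le\left[\frac{p(\rho|\mathbf X)}{p(\tau|\mathbf X)}\right]^\alpha=\left[\frac{p(\rho)}{p(\tau)}\right]^\alpha\left[\frac{f(\mathbf X|\rho)}{f(\mathbf X|\tau)}\right]^\alpha. \tag{3}$$

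## 3. Consistency with no change point.

The following is Theorem 1 of Barry and Hartigan (1992), with a rate added.

**THEOREM 1.** *Let the prior be stationary with jump density of tail power $k<-2$. Let the observations have a distribution $P_0$ such that, for some $\alpha,\delta$ satisfying* (1) *and for all $n$ and $\rho$,*

$$P_0\left\{\left[\frac{f(\mathbf X|\rho)}{f(\mathbf X|\rho_0)}\right]^\alpha\right\}\le C\delta^b\left[\frac{n}{l_1\cdots l_b}\right]^{\alpha/2}. \tag{4}$$

*Then $P_0[1-p(\rho_0|\mathbf X)]\le Cn^{-\alpha}$. In particular, $p(\rho_0|\mathbf X)\to1$ in $P_0$-probability.*

PROOF. By (3) and (4), $P_0\,p(\rho|\mathbf X)\le Cw(\rho)/w(\rho_0)$. Sum over $\rho\ne\rho_0$, using the lemma and (2):

$$P_0[1-p(\rho_0|\mathbf X)]\le \frac{C\lambda(n)}{w(\rho_0)}\le Cn^{-\alpha}.\qquad\square$$

## 4. Consistency with a single change point.

Let the true change point be $m=m(n)$, and put $M=\min(m,n-m)$. Given $\rho$, find the block with $i_r<m\le i_{r+1}$, and set

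$$u=m-i_r,\qquad v=i_{r+1}-m,\qquad H=\frac{uv}{u+v}.$$

Thus $H=1/(1/u+1/v)$, and $H=0$ when $m$ is a change point of $\rho$. The error of $\rho$ is measured by

$$R(\rho)=\max_{1\le j<b}|i_j-m|.$$

We take $R(\rho_0)=\infty$, so that finding no change counts as an error. The following is Theorem 2 of Barry and Hartigan (1992), with the bound (6) added.

**THEOREM 2.** *Let the prior be stationary with jump density of tail power $k<-2$, and let $M/\log n\to\infty$. Let the observations have distributions $P_n$ with the following property. For each $\varepsilon_0>0$ there are $0$–$1$ variables $Z_n$ with $P_nZ_n>1-\varepsilon_0$, constants $\alpha,\delta$ satisfying* (1), *and constants $C$ and $\Delta\in(0,1)$, such that for all $n$ and $\rho$,*

$$P_n\left\{Z_n\left[\frac{f(\mathbf X|\rho)}{f(\mathbf X|\rho_m)}\right]^\alpha\right\}\le C\delta^b\left[\frac{m(n-m)}{l_1\cdots l_b}\right]^{\alpha/2}\Delta^H. \tag{5}$$

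*Then, for each such choice and all $A>0$,*

$$P_n\big[Z_n\,p\{R>A|\mathbf X\}\big]\le C\big(A^{-\alpha}+n^\alpha\Delta^{M/4}\big). \tag{6}$$

*Consequently, for each $\varepsilon>0$,*

$$P_n\big[p\{R>A|\mathbf X\}>\varepsilon\big]\to0\qquad\text{as }A,n\to\infty.$$

PROOF. We will compare each $\rho$ with the partition $\rho^+$ obtained by making $m$ a change point, if it is not one already. Let $d=\min(u,v)$, and note that $H\ge d/2$.

If $v=0$, then $\rho^+=\rho$. Otherwise

$$\frac{c(\rho)}{c(\rho^+)}=\frac{c(u+v)}{c(u)c(v)}\le C\left(\frac{uv}{u+v}\right)^s=CH^s.$$

Since $(1+H)^s\Delta^{H/2}$ is bounded, every $\rho$ satisfies

$$\Delta^Hc(\rho)\le C\Delta^{d/4}c(\rho^+). \tag{7}$$

Next write $\beta=A^{-\alpha}+n^\alpha\Delta^{M/4}$. We claim that

$$\Delta^{d/4}w(\rho)\le C\beta\,c(\rho)\qquad\text{whenever }R(\rho)>A. \tag{8}$$

If $d\ge M$, this follows from $w(\rho)\le Cn^\alpha c(\rho)$, which holds for $\rho_0$ by (2) and for all other partitions by part (b) of the lemma. If $d<M$, an endpoint of $\rho$ at distance $d$ from $m$ is neither $0$ nor $n$, so it is a change point. Then $A<R(\rho)\le d+D\le(1+d)(1+D)$, and part (b), together with $\Delta^{d/4}\le C(1+d)^{-\alpha}$, gives

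$$\Delta^{d/4}w(\rho)\le C(1+d)^{-\alpha}(1+D)^{-\alpha}c(\rho)\le CA^{-\alpha}c(\rho).$$

This proves (8).

A partition with a change point at $m$ consists of a partition of the first $m$ points and a partition of the last $n-m$. It equals $\rho^+$ for exactly two $\rho$. By part (a) of the lemma and (2),

$$\sum_\rho c(\rho^+)=2\lambda(m)\lambda(n-m)\le Cw(\rho_m). \tag{9}$$

Apply first (3) and (5), then (7) and (8), and finally (9):

$$P_n\big[Z_n\,p\{R>A|\mathbf X\}\big]\le C\sum_{R(\rho)>A}\frac{\Delta^Hw(\rho)}{w(\rho_m)}\le C\beta\sum_\rho\frac{c(\rho^+)}{w(\rho_m)}\le C\beta.$$

This is (6). By Markov's inequality,

$$P_n\big[p\{R>A|\mathbf X\}>\varepsilon\big]\le\varepsilon_0+C\beta/\varepsilon.$$

For fixed $\varepsilon_0$, the condition $M/\log n\to\infty$ makes $\beta\to0$ as $A,n\to\infty$. Since $\varepsilon_0$ is arbitrary, the proof is complete. $\square$

## 5. The normal model.

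Barry and Hartigan check their moment conditions for the normal model studied by Yao (1984). This is not part of the proof of either theorem, but one calculation gives both conditions, with $Z_n=1$.

In the model, the observations have variance 1 and the block means are independent $N(0,\sigma_0^2)$. A block of length $l$ then has density

$$(2\pi)^{-l/2}(1+l\sigma_0^2)^{-1/2}\exp\Big\{-\tfrac12\min_\mu\Big[\sum(X_i-\mu)^2+\mu^2/\sigma_0^2\Big]\Big\}.$$

Suppose that in truth $\mathbf X=\theta+e$, where $e$ is a standard normal vector. Either $\theta$ has one fixed value throughout, and we put $\tau=\rho_0$ and $L=n$; or it changes after $m$ between fixed values $\theta_1\ne\theta_2$, and we put $\tau=\rho_m$ and $L=m(n-m)$. Let $\Pi$ be the orthogonal projection onto vectors constant on the blocks of $\rho$, and let $y=\theta-\Pi\theta$. Then $y=0$ in the first case, and $|y|^2=(\theta_1-\theta_2)^2H$ in the second.

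Bound $f(\mathbf X|\rho)$ above by dropping $\mu^2/\sigma_0^2$ and using $1+l\sigma_0^2\ge l\sigma_0^2$. Bound $f(\mathbf X|\tau)$ below by setting $\mu$ equal to the true block mean and using $1+l\sigma_0^2\le Cl$. Since $|\mathbf X-\Pi\mathbf X|^2=|y|^2+2y'e+|e|^2-|\Pi e|^2$, we obtain

$$\frac{f(\mathbf X|\rho)}{f(\mathbf X|\tau)}\le C\sigma_0^{-b}\left[\frac{L}{l_1\cdots l_b}\right]^{1/2}\exp\Big\{\tfrac12|\Pi e|^2-y'e-\tfrac12|y|^2\Big\}.$$

The variables $|\Pi e|^2\sim\chi^2_b$ and $y'e\sim N(0,|y|^2)$ are independent, because $\Pi y=0$. The $\alpha$th moment of the exponential is therefore

$$(1-\alpha)^{-b/2}\exp\{-\alpha(1-\alpha)|y|^2/2\}.$$

So (4) holds in the first case, and (5) in the second, with

$$\delta=\sigma_0^{-\alpha}(1-\alpha)^{-1/2},\qquad\Delta=\exp\{-\alpha(1-\alpha)(\theta_1-\theta_2)^2/2\}.$$

For any $\alpha\in[2/3,1)$, condition (1) is met once $\sigma_0$ is large enough.

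## 6. Relation to earlier work.

The closest argument is that of Barry and Hartigan (1992), which is the only earlier proof of these theorems known to us. The use of $\alpha$th moments and the weights $w(\rho)$ are theirs. The longest block argument in part (a) of the lemma is the one they give for their Lemma 2(c), applied here to a different cohesion. What is added is the enlargement from $a$ to $c$, with its spare factor $(1+D)^{-\alpha}$, and the cutting inequality (7). These two steps replace their other two convolution inequalities, the reduction of the number of change points, and the five configurations.

Part (a) is also a weak form of a standard fact about terminating renewal processes [Giacomin (2007), Theorem A.4]. Derrida, Giacomin, Lacoin and Toninelli (2009) combine that fact with fractional moments in their study of pinning models. Comparison with a refinement of the true partition is a familiar device in change point problems; see, for example, Guha and Datta (2021).

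Yao (1988), using Schwarz's criterion, and Lian (2008), using a posterior distribution, recover the number of change points when the errors are normal and an upper bound on that number is known. Their results allow several true changes, which the present theorems do not. Nor does Theorem 2 exclude a cluster of several change points near $m$. On the other hand, Theorems 1 and 2 put no bound on the number of blocks, and they depend on the distribution of the observations only through (4) and (5).
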